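\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mU}{\mathbf{U}}
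\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mXhat}{\hat{\mathbf{X}}}

\title{On the Delocalization of Trailing Eigenvectors in\\ Low-rank Network Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral embedding of a network into too many dimensions includes eigenvectors that carry no signal.
Taing and Levin (2026) proved that these eigenvectors are delocalized under a low-rank signal-plus-noise model, and deduced that the embedding remains consistent.
Their argument passes through a local semicircle law for the deformed matrix.
We give a short proof of their theorem that uses no local law and no eigenvector perturbation theory.
Evaluating the Schur complement formula at a null vector of the signal removes the signal from the calculation, and an elementary inequality then shows that the resolvent entries are bounded.
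The only result taken from random matrix theory is a standard bound on the norm of the noise.
The proof also gives a smaller bound, and it needs no assumption on the rank of the signal or on the size or spacing of its eigenvalues.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many statistical models for networks assign each vertex a latent vector and let these vectors determine the expected edge weights.
In the stochastic blockmodel \citep{HLL1983} and the random dot product graph \citep[RDPG;][]{YS2007,Athreya2018}, the expected adjacency matrix then has low rank.
The latent vectors are commonly estimated by the adjacency spectral embedding \citep[ASE;][]{Sussman2012}, which is built from the leading eigenvectors of the observed network.

The rank is rarely known, so one would like to understand the ASE when it is computed in the wrong dimension.
\citet{TL2026} did this for weighted networks on $n$ vertices.
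They showed that too small a dimension forces a lower bound on the error, while too large a dimension adds a term of order $n^{-1/4}$, up to logarithmic factors.
The second conclusion rests on their main technical theorem: every non-signal eigenvector of the adjacency matrix has entries of order $n^{-1/2}$, again up to logarithmic factors.
To prove it, they extend the local semicircle law of \citet{EKYY2013} from a rank-one mean to a low-rank one, which takes a long sequence of estimates.

Here we prove the theorem directly.
The argument consists of three short lemmas and a Bernstein-type inequality, all proved in Appendix~\ref{apx:deloc}, together with a standard bound on the spectral norm of the noise.
It covers the full range of noise distributions and sparsity levels considered by \citet{TL2026}.
It also shows that five of their seven assumptions are not needed for delocalization.

\subsection{Notation}
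Bold capitals denote matrices, $e_i$ is the $i$-th standard basis vector, and $[n]=\{1,\dots,n\}$.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row.
The largest modulus of an entry is $\|\cdot\|_\infty$ for a vector and $\|\cdot\|_{\max}$ for a matrix.
Transposes never involve complex conjugation, and $\bbO_d$ is the orthogonal group.
We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for a constant $C$ and all large $n$, and $a_n\asymp b_n$ if $a_n\lesssim b_n\lesssim a_n$.
A bound holds \emph{with high probability} if, for each fixed $\kappa>0$, it holds with probability at least $1-n^{-\kappa}$ for large $n$, with $C$ allowed to depend on $\kappa$.

\section{Setup and Modeling} \label{sec:setup}

We observe a real symmetric $n\times n$ matrix
\begin{equation*}
\mA=\mP+\mE .
\end{equation*}
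The signal $\mP$ has rank $r\ge1$ and non-zero eigenvalues $s_1\ge\dots\ge s_r>0$, whose orthonormal eigenvectors are the columns of $\mU_{1:r}=(u_{ij})\in\R^{n\times r}$.
The entries of the noise $\mE$ on and above the diagonal are independent.
In the weighted RDPG, $\mP=\rho_n\mX\mX^\top$, where the rows of $\mX\in\R^{n\times r}$ are the latent positions and $\rho_n\in(0,1]$ is the signal strength.
We condition on $\mX$ throughout, so $\mP$ is deterministic.

\begin{definition}[Adjacency Spectral Embedding]
Let $\hat s_1\ge\dots\ge\hat s_n$ be the eigenvalues of $\mA$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_n$, and let $\hat u_{j\alpha}$ be the $j$-th entry of $\hat u_\alpha$.
The $d$-dimensional ASE is the matrix $\mXhat_{1:d}\in\R^{n\times d}$ with columns $|\hat s_\alpha|^{1/2}\hat u_\alpha$, $\alpha\in[d]$.
\end{definition}

Everything below also holds if the eigenvalues of $\mA$ are sorted by magnitude.

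\subsection{Model Misspecification}

Write the embedding dimension as $d=r+k$.
To compare estimate and truth, we append zero columns to whichever is narrower.
This turns $\mX$ into $\mX_{1:r+k}\in\R^{n\times(r+k)}$ when $k>0$, and $\mXhat_{1:r+k}$ into $\mXhat^\circ_{1:r}\in\R^{n\times r}$ when $k<0$.
We let $\phi_n$ be any rate for the correctly specified embedding, meaning that for some $\mW^*\in\bbO_r$, with high probability,
\begin{equation} \label{eq:phi}
\|\mXhat_{1:r}\mW^*-\rho_n^{1/2}\mX\|_{2,\infty}\lesssim\phi_n .
\end{equation}

\citet{TL2026} work under the following assumptions, in which $\gamma,\zeta\ge0$ and $\sigma,C_1>0$ are constants.
\begin{enumerate}[label=(\textbf{A\arabic*}),itemsep=0pt]
\item $|u_{ij}|\lesssim(\log n)^\gamma/\sqrt n$, uniformly in $i\in[n]$ and $j\in[r]$.
\item $\rho_n\sqrt n\to\infty$.
\item $s_1,\dots,s_r$ are distinct.
\item $s_j\asymp\rho_n n$, uniformly in $j\in[r]$.
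\item $r\lesssim(\log n)^\zeta$.
\item Each non-zero eigenvalue of $\mP$ is at distance $\gtrsim\rho_n n$ from the other eigenvalues.
\item For some $\tilde q_n\in[n^{-1}(\log n)^6,1]$ and all $i,j\in[n]$,
\begin{equation*}
\E E_{ij}=0,\qquad \E E_{ij}^2=\sigma^2,\qquad \E|E_{ij}|^p\le C_1^p/\tilde q_n^{\,p/2-1}\quad(p>2).
\end{equation*}
\end{enumerate}

\begin{remark}
The range of $\tilde q_n$ above comes from the proceedings version of their paper, and contains the range $[n^{-1/2}(\log n)^6,1]$ of the first arXiv version.
Theorem numbers refer to the latter.
We use only (A1) and (A7) for delocalization, and only (A4) for the estimation lower bound.
\end{remark}

\section{Theoretical Results} \label{sec:theory}

The first result contains Theorem 3.1 of \citet{TL2026}.
It is proved in Appendix~\ref{apx:deloc}.

\begin{theorem} \label{thm:main}
Under (A7), with high probability,
\begin{equation} \label{eq:main}
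\max_{\alpha>r}\max_{j\in[n]}|\hat u_{j\alpha}|\lesssim\|\mU_{1:r}\|_{2,\infty}+\frac{\log n}{\sqrt n}.
\end{equation}
In particular, if (A1) also holds, then with high probability
\begin{equation} \label{eq:main2}
\max_{\alpha>r}\max_{j\in[n]}|\hat u_{j\alpha}|
\lesssim\frac{\sqrt r(\log n)^\gamma+\log n}{\sqrt n}
\lesssim\frac{r^2(\log n)^{4+6\gamma}}{\sqrt n}.
\end{equation}
\end{theorem}

As in \citet{ESY2009}, we obtain delocalization by bounding the diagonal of the resolvent $\mG(z)$ of the rescaled matrix, lowering $\Im z$ in small steps.
Two observations make this quick.

The first disposes of the signal.
The usual Schur complement formula for $1/G_{ii}$ involves the $i$-th column of $\mA$, and hence that of $\mP$.
\citet{TL2026}, following \citet[Section 7]{EKYY2013}, expand this column in the eigenvectors of $\mP$.
They then bound the linear, quadratic and cross terms separately, using Davis--Kahan estimates for submatrices of $\mA$.
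But the formula remains true when $e_i$ is replaced by any vector $x$ with $x_i=1$.
Incoherence provides such a vector that is close to $e_i$ and satisfies $\mP x=0$, and with this choice none of those terms appears.

The second disposes of the semicircle law.
With $m=n^{-1}\Tr\mG$, the Schur formula gives $(z+m)G_{ii}\approx-1$, and so $(z+m)m\approx-1$.
A local law requires knowing which root of this quadratic is near $m$, and how near.
We only need $z+m$ to stay away from zero, and for bounded $z$ this is immediate from the equation.

\begin{remark}
The closest earlier argument is that of \citet{HKM2019}, from whom we take the control parameter $\Gamma$ in Equation~\eqref{eq:Gamma}; see also \citet{BKY2017} for a bootstrap on the size of the resolvent entries.
\citet{HKM2019} allow sparser noise than we do, but their mean has rank one and their error terms grow with its norm.
Low-rank means can also be approached through isotropic local laws \citep{KY2013,HHW2025} or local laws for general deformations \citep{CEH2026}.
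These are considerably harder theorems, and as stated they do not reach the polylogarithmic sparsity allowed by (A7).
The invariance of the Schur complement is classical linear algebra, but we have not seen it used to remove a large mean.
\end{remark}

Theorem 3.2 of \citet{TL2026} follows, with a smaller upper bound than their $\phi_n+\sqrt{\sigma^2k}\,r^2(\log n)^{5+6\gamma}n^{-1/4}$.
The deduction is essentially theirs, and we include it in Appendix~\ref{apx:estimation}.

\begin{theorem}[Estimation Bounds] \label{thm:estimation}
Let $\mA$ be a weighted RDPG.
If $k>0$ and (A1), (A7) and Equation~\eqref{eq:phi} hold, then there is $\mW\in\bbO_{r+k}$ such that, with high probability,
\begin{equation*}
\|\mXhat_{1:r+k}-\rho_n^{1/2}\mX_{1:r+k}\mW\|_{2,\infty}
\lesssim\phi_n+\sqrt{\sigma k}\;\frac{\sqrt r(\log n)^\gamma+\log n}{n^{1/4}} .
\end{equation*}
If $k<0$ and (A4) holds, then
\begin{equation*}
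\min_{\mW\in\bbO_r}\|\mXhat^\circ_{1:r}\mW-\rho_n^{1/2}\mX\|_{2,\infty}\gtrsim\sqrt{|k|\rho_n}.
\end{equation*}
\end{theorem}

\section{Discussion} \label{sec:discussion}

The signal enters our proof only through the incoherence of its column space.
This confirms the expectation of \citet{TL2026} that their conditions on rank, signal strength, multiplicity and eigengap can be relaxed.
We bypass their local semicircle law and do not reprove it.

Equality of the variances is used once, to make the conditional mean of a quadratic form a multiple of a trace.
Some condition of this kind is needed: variances that are merely bounded above and below, as in the literal statement of their Conjecture~1, do not suffice.
To see this, let $\mH$ be symmetric with independent uniform $\pm n^{-1/2}$ entries, let $h=\mH e_1-H_{11}e_1$, and put
\begin{equation*}
n^{-1/2}\mA=n^{-1/2}\mathbf 1\mathbf 1^\top+\mH+10(e_1h^\top+he_1^\top),
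\end{equation*}
so that every noise variance is $1$ or $121$.
The unit vector $f=(e_1-h/\|h\|)/\sqrt2$ has $\E(\mathbf 1^\top f)^2=1$.
With probability tending to one, $\|\mH\|\le4$ by Lemma~\ref{lem:norm}, and testing against $f$ shows that the least eigenvalue of $n^{-1/2}\mA$ is at most $4-10+o(1)\le-5$.
This eigenvalue is also at least $-4-20|\hat u_{1n}|$, so $|\hat u_{1n}|\ge1/20$.
The example relies on one atypical vertex, and it leaves open the binary RDPG with latent positions drawn from a fixed distribution.

\appendix

\section{Bounds on Estimation Error} \label{apx:estimation}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
For $k>0$, let $\mW^\top$ be block diagonal with blocks $\mW^*$ and $\mI_k$.
Right multiplication by $\mW^\top$ preserves row norms, so the error is at most
\begin{equation*}
\|\mXhat_{1:r}\mW^*-\rho_n^{1/2}\mX\|_{2,\infty}+\sqrt k\,\max_{\alpha>r}|\hat s_\alpha|^{1/2}\|\hat u_\alpha\|_\infty .
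\end{equation*}
The proof of Theorem~\ref{thm:main} shows that, with high probability, $|\hat s_\alpha|\le4\sigma\sqrt n$ for all $\alpha>r$.
Equations~\eqref{eq:phi} and~\eqref{eq:main2} now give the upper bound.

For $k<0$, the matrix $\mXhat^\circ_{1:r}\mW$ has rank at most $r+k$, while $\rho_n^{1/2}\mX$ has singular values $\sqrt{s_1},\dots,\sqrt{s_r}$.
By the Eckart--Young theorem and (A4),
\begin{equation*}
\|\mXhat^\circ_{1:r}\mW-\rho_n^{1/2}\mX\|_{2,\infty}^2
\ge\frac1n\|\mXhat^\circ_{1:r}\mW-\rho_n^{1/2}\mX\|_F^2
\ge\frac1n\sum_{j=r+k+1}^r s_j\gtrsim|k|\rho_n . \qedhere
\end{equation*}
\end{proof}

\section{Basic Results from Spectral Methods} \label{apx:spectral}

From here on, $\mH$ is a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and satisfy
\begin{equation} \label{eq:H}
\E H_{ij}=0,\qquad\E H_{ij}^2=1/n,\qquad|H_{ij}|\le1/q .
\end{equation}
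We quote one standard fact about such matrices.

\begin{lemma}[{\citealp[Corollary 3.12 and Remark 3.13]{BvH2016}}] \label{lem:norm}
There is an absolute constant $c_*>0$ such that $\Prob(\|\mH\|>4)\le n\exp(-c_*q^2)$.
\end{lemma}

We also record three immediate consequences of the spectral theorem.
If $\mG(z)=(\mB-z\mI)^{-1}$ with $\mB$ real symmetric, and $z,z'$ lie in the upper half-plane, then
\begin{equation} \label{eq:resolvent}
\|\mG(z)\|\le\frac1{\Im z},\qquad
\|\mG(z)e_j\|^2=\frac{\Im G_{jj}(z)}{\Im z},\qquad
\|\mG(z)-\mG(z')\|\le\frac{|z-z'|}{\Im z\,\Im z'} .
\end{equation}

\section{Delocalization Results} \label{apx:deloc}

Let $\mB=\mL+\mH$, where $\mH$ satisfies Equation~\eqref{eq:H} and $\mL$ is any deterministic real symmetric matrix.
Let $\mPi$ be the orthogonal projection onto the column space of $\mL$, and put $\mu=\max_i\|\mPi e_i\|$.
We prove the following non-asymptotic form of Theorem~\ref{thm:main}.

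\begin{theorem} \label{thm:general}
There is an absolute constant $\eps\in(0,1/2]$ with the following property.
If $t\ge1$ and $q\ge t^{3/2}/\eps$, then with probability at least $1-200n^6e^{-t}$, we have $\|\mH\|\le4$ and every unit eigenvector $v$ of $\mB$ with eigenvalue in $[-4,4]$ satisfies
\begin{equation*}
\|v\|_\infty\le8\sqrt{\eta_0},\qquad\text{where }\eta_0=\eps^{-2}(\mu^2+t^2/n).
\end{equation*}
\end{theorem}

We take $\eps^2\le c_*$, so that $\Prob(\|\mH\|>4)\le ne^{-t}$, and fix $\eps$ in the proof of Lemma~\ref{lem:gap}.
All constants in $O(\cdot)$ are absolute and do not depend on $\eps$.
The eigenvector bound is trivial if $\eta_0>1$, so assume $\eta_0\le1$ and let
\begin{equation*}
\mathcal D=\{z\in\C:|\Re z|\le4,\ \eta_0\le\Im z\le1\}.
\end{equation*}
For $z\in\mathcal D$ and $\eta=\Im z$, our choice of parameters gives
\begin{equation} \label{eq:params}
|z|\le5,\qquad\mu\le\eps\sqrt\eta,\qquad\sqrt{\frac t{n\eta}}\le\frac\eps{\sqrt t},\qquad\frac tq\le\frac\eps{\sqrt t}.
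\end{equation}
In particular, $\mu$, $1/n$ and $1/q$ are at most $\eps$.

Let $\mG=(\mB-z\mI)^{-1}$.
Let $\mG^{(i)}$ be the resolvent of $\mB$ with row and column $i$ deleted, extended to an $n\times n$ matrix by zeros in row and column $i$.
These matrices are complex symmetric, and all satisfy Equation~\eqref{eq:resolvent}.
Note that $\mG^{(i)}$ is a function of $\mH^{(i)}$, the matrix $\mH$ with row and column $i$ set to zero.
Our aim is to bound
\begin{equation} \label{eq:Gamma}
\Gamma(z)=\max\bigl\{\|\mG\|_{\max},\|\mG^{(1)}\|_{\max},\dots,\|\mG^{(n)}\|_{\max}\bigr\}.
\end{equation}

\subsection{Main Estimates}

For $x=e_i$, the first lemma is the usual Schur complement formula.

\begin{lemma} \label{lem:schur}
Let $x\in\R^n$ have $x_i=1$, and put $\mR=\mG^{(i)}$, $y=(\mB-z\mI)x$ and $g=x-\mR y$.
Then
\begin{equation*}
1/G_{ii}=x^\top y-y^\top\mR y\qquad\text{and}\qquad\mG-\mR=G_{ii}\,gg^\top .
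\end{equation*}
\end{lemma}
\begin{proof}
By the definition of $\mR$, we have $g_i=1$ and
\begin{equation} \label{eq:onerow}
\mI-(\mB-z\mI)\mR=e_if^\top
\end{equation}
for some vector $f$.
Applying both sides to $y$ gives $(\mB-z\mI)g=\beta e_i$ for a scalar $\beta$, and multiplying this by $x^\top$ gives $\beta=y^\top g=x^\top y-y^\top\mR y$.
Since $g=\beta\mG e_i$ and $g_i=1$, we get $\beta G_{ii}=1$ and $\mG e_i=G_{ii}g$.
Finally, multiplying Equation~\eqref{eq:onerow} on the left by $g^\top$ gives $f=g$, because $e_i^\top\mR=0$.
Multiplying it on the left by $\mG$ gives the second identity.
\end{proof}

The next lemma supplies the concentration we need.
Its proof uses only the Bernstein-type inequality in Lemma~\ref{lem:bernstein} and the familiar decomposition of a quadratic form into martingale increments \citep[see, e.g.,][]{EYY2012}.

\begin{lemma} \label{lem:row}
Fix $z\in\mathcal D$ and $i\in[n]$.
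Let $\mR=\mG^{(i)}$ and $h=\mH e_i-H_{ii}e_i$, and let $w\in\C^n$ be a function of $\mH^{(i)}$.
Condition on $\mH^{(i)}$, and suppose that $\|\mR\|_{\max}\le8$ and $\|w\|\le18\mu$.
Then with probability at least $1-20ne^{-t}$,
\begin{equation} \label{eq:row}
\|\mR(h+w)\|_\infty=O(\eps)\qquad\text{and}\qquad(h+w)^\top\mR(h+w)=\frac1n\Tr\mR+O(\eps).
\end{equation}
\end{lemma}
\begin{proof}
The conditioning fixes $\mR$ and $w$ and does not change the law of $h$.
By Equation~\eqref{eq:resolvent}, $\|\mR\|\le1/\eta$ and each row of $\mR$ has norm at most $\sqrt{8/\eta}$.
Since $\|w\|\le18\eps\sqrt\eta$,
\begin{equation} \label{eq:w}
\|\mR w\|_\infty=O(\eps),\qquad\|\mR w\|=O(\eps/\sqrt\eta),\qquad w^\top\mR w=O(\eps).
\end{equation}
By Lemma~\ref{lem:bernstein} and Equation~\eqref{eq:params}, a fixed vector $c$ with $\|c\|=O(\eta^{-1/2})$ and $\|c\|_\infty=O(1)$ satisfies $c^\top h=O(\eps/\sqrt t)$ with probability at least $1-4e^{-t}$.
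Apply this to $\mR w$, to the rows of $\mR$, and to the rows of its strictly lower triangular part.
Writing $b_j=\sum_{\ell<j}R_{j\ell}h_\ell$, we obtain, for an absolute constant $K$,
\begin{equation} \label{eq:linear}
|h^\top\mR w|,\ \|\mR h\|_\infty,\ \max_j|b_j|\ \le\ K\eps/\sqrt t .
\end{equation}

It remains to treat $h^\top\mR h$.
As $R_{ii}=0$ and $\E h_j^2=1/n$ for $j\ne i$,
\begin{equation*}
h^\top\mR h-\frac1n\Tr\mR=2\sum_jb_jh_j+\sum_j\frac{R_{jj}}q\cdot q(h_j^2-\E h_j^2).
\end{equation*}
In the first sum, replace $b_j$ by zero whenever $|b_j|>K\eps/\sqrt t$.
The new coefficient still depends only on $h_1,\dots,h_{j-1}$, and the sum is unchanged when Equation~\eqref{eq:linear} holds.
In the second sum, the variables $q(h_j^2-\E h_j^2)$ are centered and bounded by $1/q$, with variance at most $q^2\E h_j^4\le1/n$.
Both sums now have coefficients of size $O(\eps/\sqrt t)$, so Lemma~\ref{lem:bernstein} applies to each with $\delta=O(\eps)$.
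Together with Equations~\eqref{eq:w} and~\eqref{eq:linear}, this proves Equation~\eqref{eq:row}.
We used Lemma~\ref{lem:bernstein} a total of $2n+3\le5n$ times.
\end{proof}

Combining the two lemmas shows that $\Gamma(z)$ is unlikely to lie between $7$ and $8$.

\begin{lemma} \label{lem:gap}
If $\eps$ is a small enough absolute constant, then for each $z\in\mathcal D$,
\begin{equation*}
\Prob\bigl(\|\mH\|\le4\text{ and }7<\Gamma(z)\le8\bigr)\le20n^2e^{-t}.
\end{equation*}
\end{lemma}
\begin{proof}
For each $i\in[n]$, noting that $\Pi_{ii}\le\mu^2\le1/4$, define
\begin{equation*}
x=\frac{(\mI-\mPi)e_i}{1-\Pi_{ii}}=e_i+a .
\end{equation*}
Then $\mL x=0$, $a_i=0$ and $\|a\|^2=\Pi_{ii}/(1-\Pi_{ii})$, so $\|a\|\le2\mu$.
The vector $y$ of Lemma~\ref{lem:schur} is therefore $y=(\mH-z\mI)x$, which does not involve $\mL$.
Outside coordinate $i$, which $\mR=\mG^{(i)}$ ignores, $y$ agrees with $h+w$, where $h$ is as in Lemma~\ref{lem:row} and $w=(\mH^{(i)}-z\mI)a$.

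Suppose that $\|\mH\|\le4$ and $\Gamma(z)\le8$.
Then $\|\mR\|_{\max}\le8$ and $\|w\|\le9\|a\|\le18\mu$.
After discarding an event of probability at most $20n^2e^{-t}$, we may thus assume Equation~\eqref{eq:row} for every $i$.
We show that $\Gamma(z)\le7$.

Since $g=e_i+a-\mR(h+w)$, we have $g_i=1$ and $g_j=O(\eps)$ for $j\ne i$.
As $|G_{ii}|\le8$, the second identity in Lemma~\ref{lem:schur} gives
\begin{equation} \label{eq:minor}
G_{j\ell}-G^{(i)}_{j\ell}=O(\eps)\qquad\text{for all }(j,\ell)\ne(i,i).
\end{equation}
In particular, $n^{-1}\Tr\mR=m+O(\eps)$, where $m=n^{-1}\Tr\mG$.
Also, $x^\top y=H_{ii}-z+O(\|a\|)=-z+O(\eps)$.
The first identity in Lemma~\ref{lem:schur} now reads $1/G_{ii}=-z-m+O(\eps)$, so
\begin{equation} \label{eq:selfconsistent}
1+(z+m)G_{ii}=O(\eps).
\end{equation}
Fix $\eps$ so that the errors in Equations~\eqref{eq:minor} and~\eqref{eq:selfconsistent} have modulus at most $0.1$.
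Averaging Equation~\eqref{eq:selfconsistent} over $i$ gives
\begin{equation*}
0.9\le|z+m|\,|m|\le|z+m|\,(|z+m|+5),
\end{equation*}
which forces $|z+m|\ge1/6$.
Equation~\eqref{eq:selfconsistent} then gives $|G_{ii}|\le6.6$ for every $i$.
Taking $j=i$ in Equation~\eqref{eq:minor} shows that the off-diagonal entries of $\mG$ have modulus at most $0.1$.
Using that equation once more, $\|\mG^{(i)}\|_{\max}\le6.7$ for every $i$.
\end{proof}

\subsection{Proof of Delocalization}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider the grid of points in $\mathcal D$ whose real and imaginary parts are multiples of $n^{-2}$.
It has at most $9n^4$ points.
By Lemmas~\ref{lem:norm} and~\ref{lem:gap}, with probability at least $1-200n^6e^{-t}$, we have $\|\mH\|\le4$ and $\Gamma(z)\notin(7,8]$ at every grid point.
By Equation~\eqref{eq:resolvent} and $\eta_0\ge1/n$, we have $\Gamma\le1$ on the top row $\Im z=1$, and $\Gamma$ changes by at most $1$ between vertical neighbors.
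Moving down each column, we conclude that $\Gamma\le7$ on the whole grid.

Now let $\mB v=\lambda v$ with $\|v\|=1$ and $|\lambda|\le4$.
Choose a grid point $z$ with $|z-\lambda|\le\eta_0+2n^{-2}\le3\eta_0$.
Since $v=(\lambda-z)\mG v$, Equation~\eqref{eq:resolvent} gives
\begin{equation*}
|v_j|\le|\lambda-z|\,\|\mG e_j\|\le3\eta_0\sqrt{7/\eta_0}\le8\sqrt{\eta_0}. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Letting $p\to\infty$ in (A7) shows that $|E_{ij}|\le C_1/\sqrt{\tilde q_n}$ almost surely.
Hence $\mH=\mE/(\sigma\sqrt n)$ satisfies Equation~\eqref{eq:H} with $q=\sigma\sqrt{n\tilde q_n}/C_1\gtrsim(\log n)^3$.
Apply Theorem~\ref{thm:general} with $t=(\kappa+7)\log n$ and $\mL=\mP/(\sigma\sqrt n)$, for which $\mu=\|\mU_{1:r}\|_{2,\infty}$.
On the event of that theorem, Weyl's inequality gives $|\hat s_\alpha|\le\|\mE\|\le4\sigma\sqrt n$ for all $\alpha>r$.
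Each such $\hat u_\alpha$ is thus an eigenvector of $\mB$ with eigenvalue in $[-4,4]$, which proves Equation~\eqref{eq:main}.
Under (A1), $\mu\lesssim\sqrt{r/n}\,(\log n)^\gamma$, and Equation~\eqref{eq:main2} follows.
\end{proof}

\subsection{Auxiliary Estimates}

The concentration inequality used above is a simple case of that of \citet{Freedman1975}.

\begin{lemma} \label{lem:bernstein}
Let $Y_1,\dots,Y_n$ be independent, real and centered, with $|Y_j|\le1/q$ and $\E Y_j^2\le1/n$.
Let $c_j\in\C$ be a function of $Y_1,\dots,Y_{j-1}$.
If $\sqrt{t/n}\,\|c\|\le\delta$ and $(t/q)\|c\|_\infty\le\delta$ for a deterministic $\delta>0$, then
$\Prob(|\sum_jc_jY_j|>3\delta)\le4e^{-t}$.
\end{lemma}
\begin{proof}
Suppose first that $c$ is real, and let $\theta=t/\delta$, so that $|\theta c_jY_j|\le1$.
Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives $\E\exp(\theta\sum_jc_jY_j-\theta^2\|c\|^2/n)\le1$.
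As $\theta^2\|c\|^2/n\le t$, Markov's inequality yields $\Prob(\sum_jc_jY_j>2\delta)\le e^{-t}$.
For complex $c$, apply this to $\pm\Re c$ and $\pm\Im c$.
\end{proof}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:estimation} are now complete.
\citet{TL2026} also consider noise that obeys the moment bound only up to a growing order, and so may be unbounded.
A truncation that preserves the mean and variance reduces this case to Theorem~\ref{thm:general}.

\begin{lemma} \label{lem:truncate}
Let $\E Y=0$, $\E Y^2=1/n$ and $\E|Y|^p\le K^p/(nq^{p-2})$ for some $p>2$, $K\ge1$ and $0<q\le\sqrt n$.
Then $Y$ can be coupled with a variable $Y'$ of the same mean and variance such that $|Y'|\le eK/q$ and $\Prob(Y'\ne Y)\le2e^{2-p}$.
\end{lemma}
\begin{proof}
Put $M=eK/q$ and $\delta=e^{2-p}$.
The moment bound gives $\Prob(|Y|>M)\le\delta$ and $\E[Y^2;|Y|>M]\le K^2\delta/n$.
Let $F$ be the union of $\{|Y|>M\}$ and an event of probability $\delta$ independent of $Y$.
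Then $\delta\le\Prob(F)\le2\delta$ and $\E[Y^2\mid F]\le2K^2/n$.
Let $\beta$ and $\tau^2$ be the conditional mean and variance of $Y$ given $F$.
Set $Y'=Y$ off $F$, and $Y'=\beta\pm\tau$ on $F$ with an independent uniform sign.
This preserves the first two moments, and $|\beta|+\tau\le2K/\sqrt n\le M$.
\end{proof}

\begin{remark}
Applied independently to the entries on and above the diagonal with $p=\lceil t\rceil+2$, Lemma~\ref{lem:truncate} alters the noise matrix with probability at most $2n^2e^{-t}$.
The appendix of \citet{TL2026} takes $K$ constant, $p\le(\log n)^{C_0\log\log n}$ and $q\gtrsim(\log n)^{3\xi}$, where $1+c_0\le\xi\le C_0\log\log n$ for constants $c_0,C_0>0$.
Choosing $t=\frac12(\log n)^\xi$ in Theorem~\ref{thm:general} then gives, under (A1),
\begin{equation*}
\max_{\alpha>r}\|\hat u_\alpha\|_\infty\lesssim\frac{\sqrt r(\log n)^\gamma+(\log n)^\xi}{\sqrt n}\lesssim\frac{r^2(\log n)^{4\xi+6\gamma}}{\sqrt n}
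\end{equation*}
with probability at least $1-\exp(-\frac14(\log n)^\xi)$ for large $n$, which is the form of the result proved there.
For sub-exponential noise, take $q=\sqrt n$ and $K\asymp p\asymp t\asymp\log n$ to obtain Equation~\eqref{eq:main} unchanged.
\end{remark}

\end{document}
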